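# Planning from the Ordering of a Simulated Critic via Monotone Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-Guided Fine-Tuning (Yin et al., 2025) is motivated by the hypothesis that a value function learned in simulation still *orders* states correctly in the real world. Its guarantee, however, needs the values to be numerically accurate. This paper determines what the ordering alone is worth to a planner with a sampling model of the real dynamics. The answer depends on the number of bits $b$ in the critic's output. For horizon $T$ and $A$ actions, we give a polynomial-time algorithm that recalibrates the critic using $\tilde O(b)\cdot\mathrm{poly}(T,A,1/\epsilon)$ model calls. One-step lookahead is then $\epsilon$-optimal. The state space, the dynamics and the monotone distortion are arbitrary, and no function class is needed. The closest earlier bounds scale with $2^b$. For critics of unlimited precision, a second algorithm makes $2^{O(\sqrt{T\log A})}\mathrm{poly}(T,A,1/\epsilon)$ calls and only compares states. We prove that at inverse-polynomial accuracy the better of the two bounds is optimal, up to polynomial factors in $T$ and $A$, logarithms in $b$, and the constant in the exponent. Planning from a correct ordering is therefore polynomial, but not strongly polynomial.

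## 1 Introduction

A simulator can get the physics of a task wrong and still know which situations are better than others. It may misjudge the force needed to drive a nail, yet recognize that a half-driven nail is progress. Yin et al. (2025) build Simulation-Guided Fine-Tuning (SGFT) on this observation. They freeze a critic $V_{sim}$ learned in simulation and use it as the terminal reward of a short real-world planning problem.

A correct ordering does not make this procedure succeed. Under stochastic dynamics an action is a lottery over states, and comparing lotteries requires magnitudes. This leads to our question: *if the ordering is all that survives transfer, how hard is it to plan?*

The natural approach is to learn the monotone map from simulated values to real ones. Binary search would do this if the planner could request a state with any given score. But it sees only the states that its own rollouts produce, and those rollouts depend on the map being learned.

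Our contributions are as follows.

1. We give a polynomial-time recalibration algorithm whose number of model calls is nearly linear in the bit length of the critic. It competes with every monotone transformation of $V_{sim}$ that is improvable in the sense used by SGFT (Theorem 1).
2. We give a comparison-based planner that reduces the exponent of tree search from $T\log A$ to $O(\sqrt{T\log A})$ (Theorem 2).
3. We prove a lower bound matching both algorithms. It holds even when $V_{sim}$ is itself improvable and has exactly the ordering of the real optimal values (Theorem 3).

## 2 Related Work

**Guidance from Transferred Critics.** Cheng et al. (2021), Westenbroek et al. (2022) and Yin et al. (2025) shorten the learning horizon using a potential (Ng et al., 1999) that satisfies an improvability or Lyapunov condition. These conditions concern the numerical values of the potential. We require them only after an unknown monotone transformation.

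**Ranking Heuristics.** In deterministic search, Garrett et al. (2016) and Chrestien et al. (2023) argue that heuristics should be trained to rank states. The latter characterize the rankings under which forward search expands only an optimal path. We study what remains of the benefit of ranking when transitions are random.

**Planning in Large State Spaces.** Sparse sampling (Kearns et al., 2002) has no dependence on the number of states. It is exponential in the horizon, which is unavoidable in general. A correctly ordered $b$-bit critic provides a value-preserving abstraction with $2^b$ abstract states. Real-time dynamic programming (RTDP; Barto et al., 1995) is polynomial in the size of such an abstraction (Efroni et al., 2020). The critic also provides $d=2^b$ indicator features that realize the optimal values, for which Weisz et al. (2021) use $\mathrm{poly}((dT/\epsilon)^A)$ calls. Theorem 1 improves the dependence on $b$ exponentially.

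**Monotone Dynamic Programming.** The closest work is that of Halman et al. (2014), who give fully polynomial approximation schemes for monotone stochastic programs with a scalar state. They locate the steps of the value function by binary search, evaluating the Bellman equation at points of their choice. Our score is not a Markov state, and we cannot choose where to evaluate it. Jiang and Powell (2015) enforce monotonicity after each sampled backup and prove asymptotic convergence. We use their type of update.

**Borrowed Techniques.** Algorithm 1 places RTDP inside the iterative reweighting scheme of Clarkson (1995). Algorithm 2 keeps two-sided bounds, as in McMahan et al. (2005), and trades passes against sample size, as in Munro and Paterson (1980). The lower bound uses polynomial fingerprints in the manner of interactive proofs (Lund et al., 1992). Chen et al. (2024) prove an analogous separation between weakly and strongly polynomial query complexity for fixed points of contractions.

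## 3 Preliminaries

The real MDP has $A\ge2$ actions and disjoint layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$, of any size. An action $a$ at $s\in\mathcal S_t$ produces a random reward $r\in[0,1]$ and a state $s'\in\mathcal S_{t+1}$. For a function $F$ on states, write
$$Q^F(s,a)=\mathbb E[r+F(s')\mid s,a],\qquad \mathcal BF(s)=\max_aQ^F(s,a).$$
All value functions vanish on $\mathcal S_T$. We write $V^\pi$ for the real value of a policy and $V^*=\mathcal BV^*$ for the optimal value. The symbol $\log$ denotes the base-two logarithm.

We call $V_{sim}(s)$ the *score* of $s$. The critic has *$b$ bits* if, in some known unit, its scores lie in $\{0,\dots,2^b-1\}$. We write $b=\infty$ for real scores. A *recalibration* is a function of the form $F(s)=f_t(V_{sim}(s))$ on $\mathcal S_t$, with each $f_t$ nondecreasing and $f_T=0$. We use lower-case letters for these maps throughout.

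As in model-based SGFT, the planner branches rollouts from states it has already seen, starting with $s_0$. A *model call* takes a seen state and an action. It returns an independent draw of $(r,s')$ together with the score of $s'$. The *planning problem* is to output, with probability at least $2/3$, an action $a$ with
$$Q^{V^*}(s_0,a)\ge V^*(s_0)-\epsilon .$$

We write $\hat Q^F(s,a)$ for the average of $r+F(s')$ over $n$ fresh calls. The policy $\pi_F$ computes these averages at its current state and takes a maximizing action. It is the sampled SGFT controller with lookahead $H=1$ and critic $F$.

## 4 Monotone Recalibration

Both algorithms use the fact that an upper bound on the value of one state also bounds every state ranked below it. This alone gives slow progress, since the next state encountered may rank just above the last one. The two algorithms address this difficulty differently. Their parameters are set in Appendix A.

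### 4.1 Recalibrating a Finite-Precision Critic

The first algorithm groups scores into a few intervals and plans as if the true value were nearly constant on each. It then refines the intervals on which its answer relied. A *gap* is a pair of consecutive integer scores in a layer $t<T$.

> **Algorithm 1: Monotone Recalibration**
>
> Give every gap weight $1$. Repeat the following for $E$ epochs.
>
> 1. Let $\Omega$ be the total weight. Scanning upward in each layer, cut the scores into maximal intervals, called *cells*, whose interior gaps have total weight at most $\Omega/N$.
> 2. Initialize the recalibration $U$ by $u_t\equiv T$ for $t<T$.
> 3. Roll out $\pi_U$ from $s_0$ repeatedly. If $\hat B=\max_a\hat Q^U(s,a)\le U(s)-\eta$ at a visited state $s\in\mathcal S_t$, perform an *update*. Set $y=\eta\lceil\hat B/\eta\rceil$, replace $u_t$ by $\min(u_t,y)$ on the cell of $s$ and all lower cells, and abandon the rollout. Stop after $R$ consecutive rollouts without an update.
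> 4. For each $t<T$ and each value $y<T$ taken by $u_t$, call the highest cell with that value *critical*. Double the weight of every gap interior to a critical cell.
>
> Among the final functions $U$ of the epochs, return one with the largest $U(s_0)$.

### 4.2 Planning with Comparisons Alone

Real scores offer no finite set of gaps to reweight. The second algorithm instead maintains two recalibrations $L$ and $U$, initialized to $0$ and $T$ on layers $t<T$. It tightens them on lists of states. Every $d$ layers, it makes a second pass over the states that remain unresolved. Let $e_t=3(T-t)\eta$.

> **Algorithm 2: Two-Pass Refinement.** Run $\mathrm{Refine}(0,(s_0))$ and return $L(s_0)$.
>
> $\mathrm{Refine}(t,X)$, for a list $X$ of states in $\mathcal S_t$:
>
> 1. If $t=T$, return. Otherwise run $\mathrm{Pass}(t,X)$.
> 2. If $d$ divides $t$, let $X'$ be the sublist on which $U-L>e_t$. If it is nonempty, run $\mathrm{Pass}(t,X')$.
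>
> $\mathrm{Pass}(t,X)$:
>
> 1. Draw a list $Y$ of $N$ independent successors, each from a uniform entry of $X$ and a uniform action. Run $\mathrm{Refine}(t+1,Y)$.
> 2. For each entry $s$ of $X$, compute $\hat Q^U(s,\cdot)$ and $\hat Q^L(s,\cdot)$ from the same fresh calls. On scores at most $V_{sim}(s)$, replace $u_t$ by $\min(u_t,\max_a\hat Q^U(s,a)+\eta)$. On scores at least $V_{sim}(s)$, replace $l_t$ by $\max(l_t,\max_a\hat Q^L(s,a)-\eta)$.

Each bound can be stored with the state that produced it. The algorithm therefore uses the critic only to compare states.

## 5 Theoretical Analysis

We first make precise what it means for the ordering to transfer.

**Definition 1.** The critic is *order-correct* if, within each layer, $V_{sim}(s)\le V_{sim}(\tilde s)$ implies $V^*(s)\le V^*(\tilde s)$. A function $W$ is *improvable* if $W\le\mathcal BW$ on all layers $t<T$.

Improvability is the finite-horizon form of the condition used by Yin et al. (2025). If the critic is order-correct, then $V^*$ is an improvable recalibration.

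**Pedagogical Example.** Let $0<\alpha\le1/4$. Three deterministic corridors pay $0$, $\alpha$ and $1$ at the last step. Along them the critic takes the values $0$, $\alpha$ and $\alpha(1+\alpha)$, and $V_{sim}(s_0)=0$. This critic is order-correct and improvable.

At $s_0$, a safe action enters the middle corridor. A risky action enters the best corridor with probability $1-\alpha$ and the worst one otherwise. For every lookahead $H<T$, SGFT values these actions at $\alpha$ and $\alpha(1-\alpha^2)$. It chooses the safe action and loses $1-2\alpha$, even with a perfect model.

**Structural Insight.** A monotone function with values in $[0,T]$ crosses at most $T/\eta$ multiples of $\eta$. Likewise, an epoch of Algorithm 1 has at most $T/\eta$ critical cells per layer. We show that an epoch can fail only if a crossing lies inside a critical cell. A failed epoch thus doubles the weight of one of a few fixed gaps, while barely increasing the total weight.

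**Main Theoretical Results.** For comparison, treating each score as an abstract state gives bounds polynomial in $2^b$ (Efroni et al., 2020). Using the order of the scores replaces $2^b$ by $b$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. For every MDP and every $b$-bit critic, Algorithm 1 runs in time polynomial in $T,A,b,1/\epsilon,\log(1/\delta)$ and makes $\tilde O(bAT^{18}/\epsilon^7)$ model calls. With probability at least $1-\delta$, its output satisfies*
$$V^{\pi_U}(s_0)\ge W(s_0)-\epsilon\qquad\text{for every improvable recalibration }W.$$
*If the critic is order-correct, $\pi_U$ is $\epsilon$-optimal on this event, and $A$ runs of the algorithm solve the planning problem.*

Here $\tilde O$ hides powers of $\log(bAT/(\epsilon\delta))$. The theorem also covers approximate orderings and discounting.

- *Approximate orderings.* Suppose $V_{sim}(s)\le V_{sim}(\tilde s)$ implies only $V^*(s)\le V^*(\tilde s)+\beta$. Let $F(s)$ be the infimum of $V^*$ over the states in the layer of $s$ that score at least as high. Then $V^*-\beta\le F\le V^*$. Hence the recalibration equal to $F-\beta(T-t-1)$ on layers $t<T$ is improvable, and $\pi_U$ loses at most $\epsilon+\beta T$.
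- *Discounting.* Suppose $\phi$ is nondecreasing and $\phi(V_{sim})\le1/(1-\gamma)$ is improvable in a $\gamma$-discounted MDP. Truncate at time $T$, with rewards $\gamma^tr$. The recalibration equal to $\gamma^t\phi(V_{sim})-\gamma^T/(1-\gamma)$ on layers $t<T$ is then improvable.

The next result has no dependence on $b$.

**Theorem 2.** *For every order-correct critic, repeated runs of Algorithm 2 solve the planning problem using only comparisons of scores and*
$$2^{5\sqrt{T\log A}}\cdot\mathrm{poly}(T,A,1/\epsilon)$$
*model calls.*

The assumption mentions only the order of the scores, so one might expect a polynomial bound that ignores their length. No such bound exists.

**Theorem 3.** *Let $4\le A\le2^T$, $\epsilon\le(16AT^2)^{-10}$ and $b\le\infty$. Suppose that*
$$M:=\min\Big\{\frac{b}{11T},\ 2^{\sqrt{T\log A}/20}\Big\}\ge2 .$$
*Every randomized algorithm that solves the planning problem for all order-correct $b$-bit critics makes at least $M/2$ model calls in the worst case. This holds even if $V_{sim}$ is improvable and $V^*$ is a strictly increasing function of $V_{sim}$ on each layer.*

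Proofs are in Appendix A. In the range of Theorem 3, the three results give the complexity of planning as
$$\min\big\{b,\ 2^{\Theta(\sqrt{T\log A})}\big\},$$
up to factors polynomial in $T,A,1/\epsilon$ and $\log b$.

The hard instances can be padded with idle steps. For $A=4$ and $b=\infty$, this gives a lower bound of $2^{\Omega(\min\{\sqrt T,\,\epsilon^{-1/40}\})}$ for all large $T$ and $1/\epsilon$. The bound is superpolynomial at accuracy $T^{-c}$ for every fixed $c>0$.

The hard instances have only $2^{O(T)}$ states. If each score were replaced by its rank, Theorem 1 would solve them in polynomial time. So the difficulty depends on how the ordering is encoded.

## 6 Limitations and Future Work

We have characterized the cost of planning when only the ordering of a critic transfers. Our bounds count calls to a sampling model of the real dynamics and do not include the cost of learning that model. The polynomial in Theorem 1 is large and has not been optimized, and we report no experiments.

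The lower bound assumes that scores are available only at states the planner has generated. It also needs at least four actions and an error tolerance that shrinks with $T$. We do not know whether comparisons suffice for polynomial planning at constant $\epsilon$. The best constant in the exponent is also open.

## A Proofs

**Notation Recap.** $\mathcal B$ is the Bellman operator of the real MDP, and $\pi_U$ is the sampled one-step controller with critic $U$. We call an estimate $\hat Q^F(s,a)$ *accurate* if it is within $\eta$ of $Q^F(s,a)$. If $0\le F\le T$, Hoeffding's inequality shows that it is inaccurate with probability at most
$$2\exp\big(-n\eta^2/(2T^2)\big).\tag{1}$$
Parameters are local to each subsection.

Both upper bounds reduce planning to value estimation. For an action $a$, modify the MDP so that every action at $s_0$ behaves like $a$. Its optimal value is $Q^{V^*}(s_0,a)$, and the critic remains order-correct because $\mathcal S_0$ is a singleton. If the errors of the $A$ value estimates lie in a common interval of length $\epsilon$, the largest estimate identifies an $\epsilon$-optimal action.

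### A.1 Finite-Precision Critics

Set
$$m=\lceil6T^2/\epsilon\rceil,\quad \eta=T/m,\quad K=Tm,\quad N=4K^2,\quad E=\lfloor2K(b+\log T)\rfloor+1,$$
$$P=E\big(m(N+T)+1\big),\quad R=\lceil m\ln(2P/\delta)\rceil,\quad n=\lceil2m^2\ln(4APRT/\delta)\rceil .$$

The first lemma shows that the value claimed by each epoch is nearly achieved. It makes no assumption on the critic.

**Lemma 1.** *Algorithm 1 makes at most $PRT(An+1)$ calls. With probability at least $1-\delta$, all its estimates are accurate and the final $U$ of every epoch satisfies $V^{\pi_U}(s_0)\ge U(s_0)-4T\eta$.*

*Proof.* Consider a cell that is not last in its layer. Its interior gaps and the gap following it together weigh more than $\Omega/N$. These sets of gaps are disjoint, so an epoch has at most $N+T$ cells.

Each $u_t$ stays nondecreasing and constant on cells, with values in $\{0,\eta,\dots,T\}$. An update lowers some cell by at least $\eta$. Hence the whole run uses at most $P$ successive functions $U$, each for at most $R$ rollouts. This proves the bound on calls.

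By (1), one step of $\pi_U$ has an inaccurate estimate with probability at most $\delta/(2PRT)\le1/m$. So all estimates in the run are accurate with probability at least $1-\delta/2$.

For fixed $U$, let $\rho(U)$ be the probability that a rollout meets the update condition. A function with $\rho(U)>1/m$ survives $R$ rollouts with probability at most $e^{-R/m}\le\delta/(2P)$. So, with probability at least $1-\delta/2$, every final $U$ has $\rho(U)\le1/m$.

For such a $U$, telescoping along a complete fresh rollout gives
$$V^{\pi_U}(s_0)-U(s_0)=\sum_{t<T}\mathbb E\big[Q^U(s_t,a_t)-U(s_t)\big].$$
The expression in brackets is always at least $-T$. It is at least $-2\eta$ unless step $t$ meets the update condition or has an inaccurate estimate. These exceptions have total probability at most $2/m$. Each expectation is therefore at least $-2\eta-2T/m=-4\eta$. ∎

Now fix an improvable recalibration $W$. Backward induction gives $W\le V^*\le T$. Since rewards are nonnegative, $\max(W,0)$ is also improvable. We may thus assume that each $w_t$ takes values in $[0,T]$.

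Call the gap between $x$ and $x+1$ in layer $t$ a *jump* if $\lfloor w_t(x)/\eta\rfloor<\lfloor w_t(x+1)/\eta\rfloor$. There are at most $K$ jumps in total. Call an epoch *clean* if no jump is interior to a critical cell.

**Lemma 2.** *If all estimates are accurate, the final $U$ of a clean epoch satisfies $W\le U+2(T-t)\eta$ on $\mathcal S_t$.*

*Proof.* Let $C$ be a critical cell in layer $t$, with value $y$. Some update with value $y$ was made at a state $s$ in a cell $C'$ at or above $C$. The final value on $C'$ is at most $y$ because of this update, and at least $y$ by monotonicity. Since $C$ is the highest cell with value $y$, we have $C'=C$. The estimate behind the update was accurate, and $U$ only decreased afterwards. Hence the final $U$ satisfies $\mathcal BU(s)\le y+\eta$.

We now use backward induction on $t$. The claim is trivial for $t=T$ and at states where $U=T$. Let $\tilde s\in\mathcal S_t$ have $U(\tilde s)=y<T$, and take $C$ and $s$ as above. The score of $\tilde s$ lies in or below $C$, and $C$ contains no jump. So $W(\tilde s)\le W(s)+\eta$. Improvability and the induction hypothesis give
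$$W(\tilde s)\le\mathcal BW(s)+\eta\le\mathcal BU(s)+2(T-t-1)\eta+\eta\le y+2(T-t)\eta.\qquad∎$$

**Lemma 3.** *At least one epoch is clean.*

*Proof.* An epoch has at most $K$ critical cells, so it multiplies the total weight by at most $1+K/N\le2^{1/(2K)}$. The initial total is at most $T2^b$. If no epoch were clean, some jump would be doubled at least $E/K$ times. This would give
$$2^{E/K}\le T\,2^b\,2^{E/(2K)},$$
that is, $E\le2K(b+\log T)$. This contradicts the choice of $E$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1, which does not depend on $W$. By Lemmas 2 and 3, the returned function has $U(s_0)\ge W(s_0)-2T\eta$. By Lemma 1,
$$V^{\pi_U}(s_0)\ge W(s_0)-6T\eta\ge W(s_0)-\epsilon .$$

For an order-correct critic, take $W=V^*$. Then $U(s_0)-V^*(s_0)\in[-2T\eta,4T\eta]$. The reduction above, with $\delta=1/(3A)$, solves the planning problem.

The number of calls is $\tilde O(bAT^4m^7)=\tilde O(bAT^{18}/\epsilon^7)$. The weights are piecewise constant with $O(KE)$ pieces, and each is a power of two no larger than $2^E$. The cells can therefore be computed in polynomial time without listing the gaps. ∎

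### A.2 Comparisons

Set
$$\eta=\frac{\epsilon}{3T},\qquad d=\Big\lceil\sqrt{T/\log A}\Big\rceil,\qquad \nu=\frac{\eta^2}{9TA^{2d}},\qquad N=\lceil(4T/\nu)^2\rceil .$$
Throughout the run, $l_t$ and $u_t$ are nondecreasing step functions with $0\le l_t\le T-t$ and $0\le u_t\le T$. The difference $U-L$ never increases.

Let $g_t=(U-L-e_t)^+$ on $\mathcal S_t$. Let $\Delta_t$ be the supremum of the expected average of $g_t$ over $X$ after $\mathrm{Refine}(t,X)$. The supremum ranges over all nonempty lists $X$ and all starting functions of the form just described. Thus $\Delta_T=0$. Put $\Gamma_t=A(\Delta_{t+1}+\nu)$.

**Lemma 4.** *After $\mathrm{Pass}(t,X)$, from any such starting functions, the expected average of $(U-L-e_t+\eta)^+$ over $X$ is at most $\Gamma_t$.*

*Proof.* Let $\mu$ be the law of an entry of $Y$, and let $\hat\mu$ be the empirical law of $Y$. Let $g$ be the function $g_{t+1}$ after $\mathrm{Refine}(t+1,Y)$. By definition, $\mathbb E\hat\mu(g)\le\Delta_{t+1}$.

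Although $g$ depends on $Y$, it is always a step function of the score with total variation at most $2T$. Hence $|\mu(g)-\hat\mu(g)|\le2TZ$, where $Z$ is the largest discrepancy between $\mu$ and $\hat\mu$ on a half-line of scores. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(Z>x)\le2e^{-2Nx^2}$ (Massart, 1990). Integrating gives $\mathbb EZ\le2/\sqrt N$, so $\mathbb E\mu(g)\le\Delta_{t+1}+\nu$.

Layer $t+1$ does not change during step 2 of the pass. Let $\hat g(s,a)$ be the average of $g$ over the fresh successors of $(s,a)$. Once $s$ has been processed,
$$U(s)-L(s)\le2\eta+\max_a\big(\hat Q^U(s,a)-\hat Q^L(s,a)\big)\le2\eta+e_{t+1}+\sum_a\hat g(s,a).$$
Here $2\eta+e_{t+1}=e_t-\eta$. The last sum is nonnegative, and its average over $X$ has conditional expectation $A\mu(g)$. ∎

**Lemma 5.** *At the end of Algorithm 2, $U(s_0)-L(s_0)\le\epsilon$ with probability at least $8/9$.*

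*Proof.* Lemma 4 gives $\Delta_t\le\Gamma_t$ for every $t<T$. By Markov's inequality, it also shows that a pass leaves $g_t>0$ on an expected fraction at most $\Gamma_t/\eta$ of its list.

Suppose $d$ divides $t$. Apply this bound to the first pass and then, conditionally, to the second. States with $g_t=0$ keep that property. So the expected fraction of $X$ left with $g_t>0$ is at most $(\Gamma_t/\eta)^2$. Since $g_t\le T$, it follows that $\Delta_t\le T(\Gamma_t/\eta)^2$.

We show by backward induction that $\Delta_t\le\nu$ at these layers. If $\Delta_{\min(t+d,T)}\le\nu$, unrolling the recursion gives
$$\Gamma_t\le A^d\nu+\nu\sum_{i=1}^dA^i\le3A^d\nu .$$
Thus $(\Gamma_t/\eta)^2\le9A^{2d}\nu^2/\eta^2=\nu/T$, which completes the induction. At $t=0$ we obtain $\Pr(g_0(s_0)>0)\le\nu/T\le1/9$. Finally, $e_0=\epsilon$. ∎

**Proof of Theorem 2.** Each layer has at most $2^{\lceil T/d\rceil}$ passes, and each list has at most $N$ entries. By (1), some $n=\mathrm{poly}(T,A,1/\epsilon)$ makes all estimates accurate with probability at least $8/9$.

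On that event, the updates preserve $L\le V^*\le U$. Indeed, the two new bounds are valid at the processed state because $\mathcal B$ is monotone. They extend to lower and higher scores, respectively, because the critic is order-correct. Together with Lemma 5, this gives $L(s_0)\in[V^*(s_0)-\epsilon,V^*(s_0)]$ with probability at least $7/9$. Taking the median of $O(\log A)$ runs for each first action solves the planning problem.

The total cost is $2^{\lceil T/d\rceil}A^{4d}\,\mathrm{poly}(T,A,1/\epsilon)$. Our choice of $d$ gives $2^{\lceil T/d\rceil}A^{4d}\le2A^4\,2^{5\sqrt{T\log A}}$. ∎

### A.3 The Lower Bound

The hard instance is a binary tree of combination locks. A key is typed one symbol at a time, and a correct ordering would normally reveal which prefix is right. To prevent this, each state carries a random hash of its prefix. A prefix lexicographically above the true one can also win, but only when the two hashes collide. Collisions are too rare to exploit. Nevertheless, they make the winners among states with a common hash an upper set in lexicographic order, whatever the key is.

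**Parameters.** Let $D=\lfloor\log M\rfloor\ge1$, $q=A-2$ and $k=\lceil(D+3)/\log q\rceil$. Since $D\le\sqrt{T\log A}/20\le T/20$, we have $T\ge20$. Since $\log q\ge\frac12\log A$, we have $k\le2D/\log A+4$. Therefore
$$D(2k+2)+2\le\frac{4D^2}{\log A}+10D+2\le T.\tag{2}$$
By Bertrand's postulate there is a prime $p$ with $\max(q,4kT)\le p\le8AT^2$.

**Keys.** Take a complete binary tree of depth $D$, with leaves numbered $1,\dots,2^D$ from left to right. A node $c$ has left child $c0$ and right child $c1$. The leaves below it run from $\mathrm{first}(c)$ to $\mathrm{last}(c)$.

Leaf $l$ holds a key $x^l\in\{0,\dots,q-1\}^k$. The keys are independent. They are uniform, except that $x^{2^D}$ is uniform on $\{0^k,1^k\}$. Put $x(c)=x^{\mathrm{last}(c)}$, so that $x(c1)=x(c)$.

For a string $u$ and $z\in\mathbb F_p$, let $h_z(u)=\sum_{i=1}^{|u|}u_iz^i$. We use two kinds of statements about a key $x$, with $0\le i,j\le k$ and $z,z',y\in\mathbb F_p$.

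- A *tag* $\tau=(i,z,y)$ is true for $x$ if $h_z(x_{\le i})=y$.
- A *claim* $\kappa=(i,z,j,z',y)$ is true for $x$ if $h_z(x_{\le i})+h_{z'}(x_{\le j})=y$.

**The base MDP.** Every state records the time $t$. There is a start state $s_0$, an absorbing sink, and three other types of state. We write $[c,\kappa]$ for the leaf state $(c,\kappa)$ if $c$ is a leaf. Otherwise it denotes the lock state at $c$ with claim $\kappa$, tag $(0,0,0)$ and the empty string.

- A *leaf state* $(c,\kappa)$ has the action **cash**, which leads to the sink. It pays $1$ if $\kappa$ is true for $x(c)$.
- A *lock state* $(c,\kappa,\tau,u)$ has $c$ internal, $|u|=i\le k$ and $\tau=(i,z,h_z(u))$. Its actions are the following.
  - **Append $a$**, for $i<k$ and a symbol $a$. Replace $u$ by $ua$, and form its tag with a fresh uniform $z$.
  - **Open**, for $i=k$. Move to $[c1,\kappa]$ if $u=x(c0)$, and to the sink otherwise.
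  - **Appeal**. Move to the appeal state $(c,\tau,u)$.
- An *appeal state* $(c,\tau,u)$, with $\tau=(i,z,y)$ and $|u|=j$, has the following actions when $j\ge1$.
  - **Shorten**. Delete the last symbol of $u$, keeping $\tau$.
  - **Name $a$**, for a symbol $a<u_j$. Draw a uniform $z'$ and move to $[c0,(i,z,j,z',y+h_{z'}(u_{<j}a))]$.

Each of these states has at most $A-1$ listed actions. Every remaining action is **quit**, which leads to the sink and pays $\theta_t=(T-t)k/p\le1/4$.

At $s_0$, the action **enter** leads to $[\mathrm{root},(1,1,0,0,0)]$. This claim is true exactly when $x^{2^D}=0^k$. All other actions at $s_0$ pay $1/2$ and lead to the sink. There are no other payments. A trajectory takes at most $2k+2$ steps at each internal depth, so by (2) it reaches the sink by time $T$.

We now define the *winning* states. Strings of equal length are compared lexicographically.

| State | Winning condition |
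|---|---|
| Leaf $(c,\kappa)$ | $\kappa$ is true for $x(c)$ |
| Appeal $(c,\tau,u)$, with $u$ of length $j$ | $\tau$ is true for $x(c0)$, and $u>x(c0)_{\le j}$ |
| Lock $(c,\kappa,\tau,u)$, with $u$ of length $i$ | The appeal state $(c,\tau,u)$ is winning; or $u=x(c0)_{\le i}$ and $\kappa$ is true for $x(c)$ |

The other states of these three types are *losing*. In particular, $[c,\kappa]$ is winning exactly when $\kappa$ is true for $x(c)$.

**Lemma 6.** *The optimal value $V_0$ of the base MDP is $1$ at winning states and $\theta_t$ at losing states of time $t$.*

*Proof.* A trajectory is paid at most once, so $V_0\le1$. Write $x=x(c0)$.

A winning leaf state earns $1$ by cashing. Every other winning state can move to a winning state with certainty. A lock state appeals, appends the next symbol of $x$, or opens. An appeal state shortens if $u_{<j}>x_{<j}$. Otherwise $u_{<j}=x_{<j}$ and $x_j<u_j$, and it names $x_j$. Hence winning states have value $1$.

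At a losing state, every action other than quit pays nothing. We check that each reaches a winning state with probability at most $k/p$.

- *Cash, open, appeal and shorten.* If the successor were winning, the current state would be winning by the table.
- *Append.* If $ua=x_{\le i+1}$, then $\kappa$ must be false for $x(c)$, and the successor is losing. Otherwise the successor wins only if $h_z(ua)=h_z(x_{\le i+1})$. The difference is a nonzero polynomial in $z$ of degree at most $k$, so this has probability at most $k/p$.
- *Name.* The new claim is true exactly when
$$\big(h_z(x_{\le i})-y\big)+\big(h_{z'}(x_{\le j})-h_{z'}(u_{<j}a)\big)=0 .$$
This is a polynomial in $z'$ of degree at most $k$, whose constant term is the first bracket. It is the zero polynomial only if $\tau$ is true and $u_{<j}a=x_{\le j}$. Since $a<u_j$, that would make the current state winning. So it vanishes with probability at most $k/p$.

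By backward induction, each of these actions has value at most $k/p+\theta_{t+1}=\theta_t$. Quitting attains $\theta_t$. ∎

**Scores.** The *label* of a state consists of its type, the depth of its node, its claim and tag when present, and the length of its string. Since $D,k+1\le p$, there are at most $p^9+2p^5$ labels. Put $\Lambda=p^{10}$, and number the labels by distinct integers $\lambda\in\{1,\dots,\Lambda-1\}$, independently of the keys.

Let $\bar u$ be the integer with base-$q$ expansion $u$. Take $\bar u=0$ for empty strings and leaf states. Fix a label $\lambda$ and a node $c$ of its depth. By the table, there is a threshold $\sigma_\lambda(c)\in\{0,\dots,q^k\}$ such that a state with this label and node wins exactly when $\bar u\ge\sigma_\lambda(c)$. For lock states this uses the fact that the true prefix can only carry a true tag. The threshold is determined by $\lambda$ and the keys below $c$.

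List the nodes of that depth from left to right as $c_1,c_2,\dots$. To a state with label $\lambda$, node $c_i$ and string $u$, assign the number $\xi\in[0,1)$ whose digits in base $B=2q^k+1$ are
$$2\sigma_\lambda(c_1),\ \dots,\ 2\sigma_\lambda(c_{i-1}),\ 2\bar u+1 .$$
Let $\xi_\lambda$ be the number with digits $2\sigma_\lambda(c_1),2\sigma_\lambda(c_2),\dots$, taken over all nodes of that depth. This assignment has two properties.

- **(a)** A state with label $\lambda$ wins exactly when $\xi>\xi_\lambda$. Indeed, the two numbers first differ in digit $i$, where $2\bar u+1$ is compared with $2\sigma_\lambda(c_i)$.
- **(b)** For a given state at node $c$, the number $\xi$ depends only on the keys $x^l$ with $l<\mathrm{first}(c)$.

Give the sink and $s_0$ the values $\lambda=\xi=0$. Define
$$\psi(s)=\frac{2\lambda+\xi}{8\Lambda}\in[0,\tfrac14),\qquad V_{sim}(s)=\frac{T-t}{2}+\psi(s).$$
The real MDP has the transitions of the base MDP. When the base payment is $r_0$, its reward is
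$$r=\frac12+\psi(s)-\psi(s')+\frac{r_0}{8\Lambda}\in[0,1].$$
Thus $V_{sim}$ is the exact optimal value function of a simulator that omits the payments $r_0$.

**Lemma 7.** *The critic is improvable and has at most $b$ bits. On each layer, $V^*$ is a strictly increasing function of $V_{sim}$. If $x^{2^D}=0^k$, enter is the only $\epsilon$-optimal action at $s_0$. Otherwise enter is not $\epsilon$-optimal.*

*Proof.* We have $r+V_{sim}(s')-V_{sim}(s)=r_0/(8\Lambda)\ge0$, which proves improvability. Telescoping gives
$$V^*(s)=\frac{T-t}{2}+\frac{2\lambda+\xi+V_0(s)}{8\Lambda}.$$
Within a layer and a label, $V_0$ is a nondecreasing function of $\xi$, by Lemma 6 and (a). Across labels, both $V^*$ and $V_{sim}$ are ordered by $\lambda$, because $0\le\xi+V_0<2$. This proves strict monotonicity.

By Lemma 6, the base value of enter is $1$ if $x^{2^D}=0^k$, and at most $1/4$ otherwise. The other actions have base value $1/2$. The gap in the real MDP is therefore at least $1/(32\Lambda)>\epsilon$.

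Finally, the scores are multiples of $1/(8\Lambda B^{2^D})$ and are smaller than $T$. Using $A\le2^T$ and $T\ge20$,
$$\log B\le D+5+\log q\le2T,\qquad \log(8\Lambda T)\le33+10T+21\log T\le17T .$$
So $2T\cdot2^D+17T\le11T\cdot2^D\le b$ bits suffice. ∎

**Proof of Theorem 3.** Consider a planner that makes at most $2^D-1$ calls. Fix its random bits and the random field elements used by the calls. Only the keys then remain random.

Define an *idealized run* that differs from the real one in a single rule. If call number $m$ tries to open a lock at a node $c$ with $\mathrm{last}(c0)>m$, the attempt fails and leads to the sink.

We claim that the following two statements hold before call $m$ of the idealized run.

1. The transcript is a function of $x^1,\dots,x^{m-1}$.
2. Every node seen so far has $\mathrm{first}(c)\le m$.

Both are clear for $m=1$. Suppose they hold before call $m$, and consider its outcome.

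- Cashing uses the key of a seen leaf, whose index is at most $m$.
- Opening either fails by the new rule or uses a key $x^l$ with $l=\mathrm{last}(c0)\le m$. On success, the new node has $\mathrm{first}(c1)=l+1\le m+1$.
- Every other transition and base payment is independent of the keys. Its successor is the sink, or is at the root, at $c$, or at $c0$. Note that $\mathrm{first}(c0)=\mathrm{first}(c)$.

In every case, (b) shows that the new score depends only on $x^1,\dots,x^m$. The same is then true of the reward. This proves the claim.

The output of the idealized run is therefore independent of $x^{2^D}$. By Lemma 7, it is correct with probability at most $1/2$.

The real and idealized runs coincide unless some idealized call $m$ tries the correct key $x^l$ on a lock with $l>m$. The lock and the string tried are functions of $x^1,\dots,x^{m-1}$. Every lock has $l<2^D$, so $x^l$ is uniform and independent of these keys. Each call therefore has probability at most $q^{-k}\le2^{-D-3}$ of causing a difference.

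A union bound shows that the real run is correct with probability at most $1/2+1/8<2/3$. Averaging over the randomness that we fixed, some choice of keys defeats the planner. Hence at least $2^D\ge M/2$ calls are necessary. ∎
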